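# The Failure Probability of Interrupted Game-Tree Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte-Carlo search has a move to offer whenever it is stopped, whereas an unfinished alpha-beta search has to guess. We ask what failure probability any search can guarantee after $n$ episodes on a uniform tree with $N=B^D$ leaves, and we answer for the whole range of $n$. Let $N^\alpha$ be the known cost of a constant failure probability. A small failure probability $\delta$ costs $\Theta(N^\alpha\ln^{1-\alpha}(1/\delta))$ episodes, until this reaches $N$. A small advantage $\gamma$ over a blind guess costs $N^\alpha/\ln^{2\alpha-1}(1/\gamma)$ episodes, until this reaches $\sqrt N$. Below $\sqrt N$ no advantage at all can be guaranteed. The last two statements hold up to constant factors for $B=2$, and up to subpolynomial factors for $B\ge3$. A single algorithm attains all these rates: alpha-beta with random move order, which guesses when it is interrupted.

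## 1 Introduction

A game program has to move when its time is up. When Kocsis, Szepesvári and Willemson introduced UCT [13], they therefore asked for two things: convergence to an optimal move, and a low probability of error under early stopping. They tested the second property by plotting failure rates against the number of leaves read. Their baseline was an alpha-beta search that plays a random move if it has not finished. On random P-game trees of branching factor $B$ and depth $D$, UCT needed about $B^{D/2}$ episodes, and apparently fewer when a higher failure rate was tolerated.

This baseline looks wasteful, since it discards everything learned before the interruption. It is natural to ask for the best curve that such a plot can be *guaranteed* to show. When can a search first beat a blind guess on every tree? How fast can its advantage grow afterwards, and how fast can its failure probability vanish?

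One part of this curve is classical. A constant failure probability costs $\Theta(N^\alpha)$ leaves, where $N=B^D$ and, for binary trees, $\alpha\approx0.754$ [19, 20, 25]. In this paper we determine the rest. For binary trees, the optimal worst-case failure probability after $n=tN^\alpha$ episodes is

$$
\begin{cases}
\text{exactly } 1/2 & \text{if } n<2^{\lfloor (D-1)/2\rfloor},\\[2pt]
1/2-\exp\left(-\Theta(t^{-1/(2\alpha-1)})\right) & \text{if } C\sqrt N\le n\le cN^\alpha,\\[2pt]
\exp\left(-\Theta(t^{1/(1-\alpha)})\right) & \text{if } CN^\alpha\le n\le cN,
\end{cases}
$$

for suitable constants $c,C>0$. Moreover, the baseline is optimal once its moves are ordered at random. Whatever failure probability another search guarantees with $n$ episodes, interrupted alpha-beta guarantees with $O(n)$.

The same picture holds for every $B$, with one qualification. For $B\ge3$ our bounds on the cost of an advantage $\gamma$ differ by a factor $(\ln(1/\gamma))^{o(1)}$, which is never more than $N^{o(1)}$. We have not been able to remove it.

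Section 2 contains the model, the analysis and a discussion of earlier work. Section 3 gives examples, and Section 4 concludes. The supporting lemmas are proved in the appendix.

## 2 Search with a fixed budget

### 2.1 The model and the algorithm

We consider a complete tree of branching factor $B\ge2$ and depth $D\ge1$, whose $N=B^D$ leaves are wins or losses. Values are in negamax form: a node has value 1 if the player to move wins, and 0 otherwise. Thus an internal node has value 1 exactly when some child has value 0.

Let $F_h:\{0,1\}^{B^h}\to\{0,1\}$ map the leaves of a tree of height $h$ to its value. Then $F_{h+k}=F_h\circ F_k$, where $g\circ f$ means $g$ applied to copies of $f$ on disjoint blocks of variables.

An episode reveals one leaf. A *search with budget $n$* is any adaptive randomized procedure that reads at most $n$ leaves and then recommends a move at the root. Memory and computation are unrestricted, so we may assume that no leaf is read twice. The search *fails* if it recommends a child of value 1 although a child of value 0 exists.

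Let $n^*(\delta)$ be the least budget with which some search fails with probability at most $\delta$ on every tree. A blind guess achieves $\delta=1-1/B$, and we call $\gamma=1-1/B-\delta$ the *advantage*. Let $n_0$ be the least budget that guarantees a positive advantage.

Figure 1 shows the algorithm AB, which is Snir's randomized alpha-beta [25] with a default move. It does not need to know its budget. We write $n_{\rm AB}(\delta)$ for the least budget with which it fails with probability at most $\delta$ on every tree.

```
 1: procedure AB(root)
 2: guess := a uniformly random move   {played on interruption}
 3: for each move m, in uniformly random order do
 4:     if value(position after m) = 0 then return m
 5: return guess

 6: function value(position)
 7: if position is a leaf then return its value   {one episode}
 8: for each move m, in uniformly random order do
 9:     if value(position after m) = 0 then return 1
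10: return 0
```

**Fig. 1.** Interrupted alpha-beta with random move order.

If an uninterrupted run reads $T$ leaves, then AB with budget $n$ fails with probability at most $(1-1/B)\,\mathbb P(T>n)$.

Throughout, $c$ and $C$ denote positive constants that depend only on $B$. We put

$$
\lambda=\frac{B-1+\sqrt{B^2+14B+1}}4,\qquad \alpha=\log_B\lambda,\qquad u_0=\frac B\lambda,\qquad u_1=1 .
$$

Since $\lambda^2=\frac{B-1}2\lambda+B$, we have $\max(\sqrt B,B/2)<\lambda<B$. Hence $1/2<\alpha<1$, $1<u_0<2$, and

$$
\lambda u_0=B,\qquad \lambda u_1=u_0+\frac{B-1}2. \tag{1}
$$

### 2.2 Trees that hide their value

*Certificates.* Mark the root of a tree of height $h$ with $y\in\{0,1\}$. Below a node marked 0, mark all children with 1. Below a node marked 1, choose one child and mark it with 0. The marked leaves form a *$y$-certificate*. We have $F_h(x)=y$ if and only if $x$ agrees with the marks on some $y$-certificate.

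A 1-certificate has $B^{\lfloor h/2\rfloor}$ leaves and a 0-certificate has $B^{\lceil h/2\rceil}$. A certificate with $s$ leaves involves at most $s(1+1/B+\cdots)\le2s$ choices, so there are at most $B^{2s}$ certificates of its type.

*Pivots.* Given a bit $z$, we generate a random tree of height $h$ and value $z$. Every internal node independently picks a uniformly random child as its *heir*. The root receives the value $z$. A node of value $y$ gives the value $1-y$ to its heir and the value 1 to its other children. These values obey the negamax rule.

We call the result a *block with label $z$*. The leaf reached from the root by following heirs is its *pivot*. Once the heirs are fixed, the pivot is the only leaf that depends on $z$.

*Threshold degree.* Let $\tau_h$ be the least degree of a real polynomial that is positive on $F_h^{-1}(1)$ and negative on $F_h^{-1}(0)$. By separation of convex hulls, $\tau_h\ge d$ if and only if there are distributions on $F_h^{-1}(0)$ and on $F_h^{-1}(1)$ that have the same marginal on every set of fewer than $d$ leaves. We have $\tau_0=1$. Also $\tau_{h+1}\ge\tau_h$, because $1-F_h$ is a restriction of $F_{h+1}$.

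To bound $\tau_h$ we use an auxiliary notion, adapted from Sherstov [24]. For a Boolean function $f$ write $\hat f=2f-1$. Given reals $1\le d\le d'$ and $K>1$, call $f$ *$(d,d',K)$-hard* if there are no polynomials $p,q$ with

$$
\deg q<d,\qquad \deg p<d',\qquad q<\hat f\,p<Kq\ \text{ on the whole cube}. \tag{2}
$$

The inequalities in (2) force $q>0$ and $|p|<Kq$. Hardness is preserved when the parameters are decreased.

### 2.3 Theoretical analysis

All our bounds come from cutting the tree at a depth that depends on the target failure probability. Theorem 1 does this for AB. For the lower bounds we place independent blocks below the cut, and Theorem 2 shows that a search is exponentially unlikely to find many of their pivots. Theorems 3 and 4 deduce limits on small failure probabilities and on small advantages. The latter limit involves the threshold degree, which Theorem 5 estimates. Theorem 6, the main result, combines these bounds.

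**Theorem 1** *On every tree and for every $0\le k\le D$, the cost $T$ of AB satisfies*

$$
\mathbb P\left(T>CB^k\lambda^{D-k}\right)\le e^{-B^k}, \tag{3}
$$

$$
\mathbb P\left(T\le4s\lambda^{D-k}\right)\ge\tfrac12B^{-2s},\qquad\text{where } s=B^{\lceil k/2\rceil}. \tag{4}
$$

*Proof.* Draw the move orders of all nodes in advance, and let $T_v$ be the cost of evaluating node $v$. Put $V=B^2/(8(\lambda^2-B))$. We claim that if $v$ has height $h$ and value $y$, then for all $\theta\ge0$,

$$
\mathbb E\,e^{\theta T_v}\le\exp\left(\theta u_y\lambda^h+V\theta^2\lambda^{2h}\right). \tag{5}
$$

This is clear for $h=0$. For $h\ge1$, the order at $v$ determines which children are evaluated. Let $U$ be their total weight, where a child of value $y'$ weighs $u_{y'}$.

If $y=0$, then $U=B$. If $y=1$, then $U-u_0$ counts the children that precede the first child of value 0, and has mean at most $(B-1)/2$. So $\mathbb EU\le\lambda u_y$ by (1), and $U$ ranges over an interval of length at most $B$. Independence, the induction hypothesis and Hoeffding's lemma give

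$$
\mathbb E\,e^{\theta T_v}\le e^{BV\theta^2\lambda^{2h-2}}\,\mathbb E\,e^{\theta\lambda^{h-1}U}\le\exp\left(\theta u_y\lambda^h+(BV+B^2/8)\,\theta^2\lambda^{2h-2}\right),
$$

which is (5). Letting $\theta\to0$ also gives $\mathbb ET_v\le2\lambda^h$.

The cost $T$ is at most the sum of the $B^k$ independent costs at depth $k$. With $\theta=\lambda^{k-D}$ we obtain $\mathbb Ee^{\theta T}\le e^{(2+V)B^k}$. Markov's inequality gives (3) with $C=3+V$.

For (4), fix a certificate for the top $k$ levels that agrees with the values at depth $k$. With probability at least $B^{-2s}$, each child chosen in this certificate comes first in its parent's order. In that case AB evaluates at most $s$ nodes of depth $k$, at a conditional expected cost of at most $2s\lambda^{D-k}$. Markov's inequality finishes the proof. ∎

The next bound does not depend on the number of blocks. This matters because we shall use far more blocks than the search can afford to examine.

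**Theorem 2** *Consider any number of independent blocks of height $h$ with fixed labels. If a search reads at most $n$ leaves in total, then the number $Y$ of pivots that it reads satisfies*

$$
\mathbb EY\le\frac{2n}{\lambda^h},\qquad \mathbb E\,4^Y\le4^{18n/\lambda^h}.
$$

*In particular, if $n\le d\lambda^h/72$, then $\mathbb P(Y\ge d)\le2^{-3d/2}$.*

*Proof.* For the first bound, apply Lemma 7 to each block, treating the other blocks as internal randomness, and add the results.

For the second, start with any procedure on a single block. Let $r\lambda^h$ be the random number of leaves it reads, and let $I$ indicate that it reads the pivot. We claim that

$$
\mathbb E\,4^{I-18r}\le1. \tag{6}
$$

Put $r'=\min(r,1/12)$, and let $I'$ indicate that the pivot is among the first $\lfloor\lambda^h/12\rfloor$ leaves read. Lemma 7, applied to the truncated procedure, gives $\mathbb EI'\le2\,\mathbb Er'$. So it suffices to check that

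$$
4^{I-18r}\le1-6r'+3I' .
$$

If $r>1/12$, the left side is at most $1/2=1-6r'$. If $r\le1/12$, then $I=I'$, the left side is at most $4^{-18r}+3I'$, and $4^{-18r}\le1-6r$ by convexity. This proves (6).

Now fix the coins of a search on many blocks. At any moment, let $H_i$ be the partial assignment observed in block $i$. The history is an intersection of events about single blocks, so the blocks remain independent given the history.

Let $\phi_i(H_i)$ be the largest conditional expectation of $4^{I_i-18r_i}$ attainable by continuing in block $i$ alone. Here past reads count towards $I_i$ and $r_i$, and stopping at once is allowed. Initially $\phi_i\le1$ by (6). A read in block $i$ cannot increase $\phi_i$ in conditional expectation, and it leaves the other factors unchanged. Hence $\prod_i\phi_i(H_i)$ is a supermartingale.

When the search ends, conditional independence gives

$$
\mathbb E\Big[\prod_i4^{I_i-18r_i}\,\Big|\,\text{history}\Big]\le\prod_i\phi_i(H_i).
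$$

Since $\sum_i I_i=Y$ and $\sum_ir_i\le n/\lambda^h$, the second bound follows. The last statement is Markov's inequality. ∎

The next two proofs share an observation. Suppose that the subtrees at some depth are blocks, with a vector of labels $z$. Once the heirs and the coins are fixed, the search becomes a deterministic decision tree in $z$. It queries $z_i$ when it reads the pivot of block $i$.

**Theorem 3** *Let $1\le k\le D$ and $n\le B^{k-1}\lambda^{D-k}/72$. Every search with budget $n$ fails on some tree with probability at least $2^{-B^k-2}$.*

*Proof.* Place independent blocks at depth $k$, with a uniformly random label vector $z\in\{0,1\}^{B^k}$. Let $\mathcal T$ be the induced random decision tree, and put $m=B^{k-1}$.

If $\mathcal T$ has a path with at least $m$ queries, then $z$ follows its first $m$ steps with probability $2^{-m}$. By Theorem 2,

$$
\mathbb P(\mathcal T\text{ has depth at least }m)\le2^m\,\mathbb P(Y\ge m)\le2^{-m/2}<3/4 .
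$$

A decision tree of depth less than $m$ fails for some $z$. Indeed, an adversary can keep the value of a node undetermined until all labels below it are queried. It does so recursively in each child, and gives the value 1 to every child that is completed before the last. After fewer than $m$ queries, all children of the root are undetermined. The adversary then gives the recommended child the value 1 and another child the value 0.

The failure probability, averaged over our random trees, is thus at least $\frac14\,2^{-B^k}$. ∎

**Theorem 4** *Suppose that a search with budget $n$ guarantees an advantage $\gamma>0$. Then:*

*(i) $\gamma\le2n/\lambda^{D-1}$;*

*(ii) $\gamma\le2^{-3\tau_k/2}$ whenever $0\le k<D$ and $n\le\tau_k\lambda^{D-1-k}/72$;*

*(iii) $n\ge\tau_{D-1}$.*

*Proof.* Fix $0\le k<D$. Take distributions $\mu_0,\mu_1$ on $F_k^{-1}(0)$ and $F_k^{-1}(1)$ that agree on all sets of fewer than $\tau_k$ coordinates. Choose a move $J$ uniformly at random. Draw the labels at depth $k+1$ from $\mu_0$ below move $J$, and independently from $\mu_1$ below each other move. Place independent blocks of height $D-1-k$ under these labels. Then $J$ is the only winning move.

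Every fixed set of fewer than $\tau_k$ labels is independent of $J$. Modify the induced decision tree so that it stops with an arbitrary move instead of making a $\tau_k$-th query. The probability of each of its paths is now independent of $J$, so it recommends $J$ with probability $1/B$. Therefore

$$
\gamma\le\mathbb P(Y\ge\tau_k).
$$

Theorem 2 gives (i), by taking $k=0$, and also (ii). For (iii), take $k=D-1$ and use $Y\le n$. ∎

**Theorem 5** *If $B=2$, then $\tau_k\ge2^{\lfloor k/2\rfloor}$. For all $B\ge2$, with an absolute constant $C_0$,*

$$
\tau_k\ge B^{\,k/2-C_0\sqrt{k\ln(k+1)}} .
$$

*Proof.* Let $B=2$, and let $\mu_0,\mu_1$ witness $\tau_k\ge d$. We have $F_2(a,b,1-a,1-b)=\mathbb I(a=b)$. To generate a tree of height $k+2$ and value $y$, draw $(a,b)$ uniformly subject to $\mathbb I(a=b)=y$. Fill the four subtrees independently from $\mu_a,\mu_b,\mu_{1-a},\mu_{1-b}$.

A set of fewer than $2d$ leaves meets at most one subtree in $d$ or more leaves. The value of that subtree is a fair bit for either $y$. Hence $\tau_{k+2}\ge2\tau_k$, which proves the first claim.

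For general $B$ we alternate long and short stretches of levels. Take an even $h\ge18$ and put

$$
K_0=4B^2,\qquad \sigma=\frac{B^{h/2}}{16(K_0+1)}\ge B^{h/2-9},\qquad \ell=2\lceil\log_2h\rceil+2 .
$$

Then $B^{\ell/2}\ge Bh\ge h\log_2B+2$, and so $2^{B^{\ell/2}}-1\ge2B^h$.

Suppose that $f$ is $(d,d',K_0)$-hard. By Lemma 10, $F_\ell\circ f$ is $(d,d',2B^h)$-hard. By Lemma 13, $F_{h+\ell}\circ f$ is then $(\min(d',\sigma d),\sigma d',K_0)$-hard. The identity $F_0$ is $(1,1,K_0)$-hard, since a constant cannot take both signs. By induction, $F_{r(h+\ell)}$ is $(\sigma^{r-1},\sigma^r,K_0)$-hard for all $r\ge1$. Lemma 14 now gives

$$
\tau_{r(h+\ell)+1}\ge\sigma^{r-1},
$$

which is also trivially true for $r=0$.

For $k\ge1$ take $r=\lfloor(k-1)/(h+\ell)\rfloor\ge k/(h+\ell)-1$. Using $\tau_k\ge1$ when $r=0$, we get

$$
\log_B\tau_k\ge\left(\frac k{h+\ell}-2\right)\left(\frac h2-9\right)\ge\frac k2-\frac{k(\ell+18)}{2h}-h .
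$$

Finally, let $h$ be the least even integer that is at least $\max(18,\sqrt{k\ln(k+1)})$. ∎

We can now describe the whole failure curve.

**Theorem 6** *Fix $B\ge2$. The following statements hold for all $D\ge1$.*

*(a) If $0\le\delta\le1/4$ and $L=\min(N,\ln(1/\delta))$, then*

$$
c\,N^\alpha L^{1-\alpha}\le n^*(\delta)\le n_{\rm AB}(\delta)\le C\,N^\alpha L^{1-\alpha}.
$$

*(b) If $1/4\le\delta<1-1/B$, $\gamma=1-1/B-\delta$ and $L=\min(\sqrt N,\ln(1/\gamma))$, then*

$$
\frac{N^\alpha}{\omega\,L^{2\alpha-1}}\le n^*(\delta)\le n_{\rm AB}(\delta)\le\frac{C\,N^\alpha}{L^{2\alpha-1}} .
$$

*Here $\omega=C$ for $B=2$, and $\omega=\exp\big(C\sqrt{\ln(L+3)\ln\ln(L+3)}\big)$ for $B\ge3$.*

*(c) We have $N^{1/2-o(1)}\le n_0\le B^{\lfloor(D-1)/2\rfloor}$, where $o(1)$ refers to $D\to\infty$. For $B=2$ the upper bound is exact.*

*Proof.* We use the identities

$$
B^k\lambda^{D-k}=N^\alpha(B^k)^{1-\alpha},\qquad B^{k/2}\lambda^{D-k}=N^\alpha(B^{k/2})^{1-2\alpha}.
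$$

*Part (a).* The upper bound is trivial if $L=N$. Otherwise apply (3) with the least $k$ such that $B^k\ge L$.

If $L<2B$, the lower bound follows from Theorem 4(i), because the advantage is at least $1/4$. Otherwise take the largest $k$ with $B^k\le L/2$. Then $1\le k\le D$ and $2^{-B^k-2}>e^{-2B^k}\ge e^{-L}\ge\delta$. Theorem 3 gives $n^*(\delta)>B^{k-1}\lambda^{D-k}/72$, as required.

*Part (b), upper bound.* By (4) there is a constant $C_1\ge1$ such that AB has advantage at least $\exp(-C_1B^{k/2})$ with budget $CB^{k/2}\lambda^{D-k}$. If $L\ge C_1$, use the largest $k$ with $C_1B^{k/2}\le L$, which is at most $D$. If $L<C_1$, use part (a) with $\delta=1/4$.

*Part (b), lower bound.* We allow the constant in $\omega$ to grow from line to line. Let $k$ be the least integer with $\tau_k\ge L$. If $k\ge1$, then $\tau_{k-1}<L$, so Theorem 5 gives first $k\le C\ln(L+3)$ and then $B^{k/2}\le\omega L$. Both estimates also hold for $k=0$, since $L\ge\ln(4/3)$.

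Suppose that $L=\ln(1/\gamma)$ and $k<D$. Then $2^{-3\tau_k/2}<e^{-L}=\gamma$, so Theorem 4(ii) yields

$$
n^*(\delta)>\frac{L\lambda^{D-1-k}}{72}=\frac{L\,N^\alpha}{72\lambda\,(B^{k/2})^{2\alpha}}\ge\frac{N^\alpha}{\omega L^{2\alpha-1}} .
$$

Otherwise $L=\sqrt N$ or $k\ge D$. In both cases $\sqrt N\le\omega L$ and $D\le C\ln(L+3)$. The first inequality gives $N^\alpha L^{1-2\alpha}\le\omega\sqrt N$. The second, together with Theorems 4(iii) and 5, gives $n^*(\delta)\ge\tau_{D-1}\ge\sqrt N/\omega$.

*Part (c).* The lower bounds follow from Theorems 4(iii) and 5. For the upper bound, choose a random child of the root and read a random 1-certificate below it. If the leaves confirm the certificate, recommend one of the other moves uniformly. Otherwise guess blindly. This search never fails if all children have the same value. On every other tree it excludes a losing move with positive probability, and so does strictly better than a blind guess. ∎

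For $B=2$, parts (a) and (b) give $n_{\rm AB}(\delta)\le Cn^*(\delta)$ for all $D$ and all $\delta$ simultaneously. For $B\ge3$ the ratio is bounded as long as the advantage stays bounded away from zero, and it is $N^{o(1)}$ in all cases.

### 2.4 Related research

Knuth and Moore [12] showed that proving the value of a tree takes about $B^{D/2}$ leaves. Their argument does not apply to a search that may err. Snir [25] introduced the randomized algorithm of Figure 1, and Saks and Wigderson [19] proved that its expected cost $\Theta(N^\alpha)$ is optimal without errors.

The closest lower bound is due to Santha [20]; see also [15]. He showed that allowing an error $\delta$ in the value reduces the optimal *expected* cost only by the factor $1-2\delta$. For a fixed budget, this gives a bound linear in the advantage, like Theorem 4(i). It neither grows beyond $N^\alpha$ as $\delta\to0$ nor detects the range in which the advantage is zero. Lemma 7 is a version of the weighted-cost argument of [19, 20], and is close to Sanyal's bound on the sabotage complexity of the binary tree [21].

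The supermartingale in Theorem 2 follows the approach of Drucker's direct product theorems [9]. For $B=2$ one could also approach Theorem 6(b) through his XOR lemma and Santha's bound, although we have not seen this done.

Karp and Zhang [10] proved a subgaussian tail bound for the cost of Snir's algorithm. Ali Khan and Neininger [2] improved it to $\exp(-c\,t^\kappa)$ at deviation $tN^\alpha$, for every $\kappa<1/(1-\alpha)$ and with $c$ depending on $\kappa$. Inequality (3) reaches the endpoint $\kappa=1/(1-\alpha)$ for large $t$. Theorem 3 shows that no algorithm has a better exponent. Tails of the shapes (3) and (4) are familiar for branching processes [3]. An analogue of Theorem 6(a) for unstructured quantum search is in [4].

The connection between positive advantage and threshold degree is standard [5]. So is the embedding of parity that settles the binary case of Theorem 5; see [14]. For larger gates, Sherstov [24], improving on Minsky and Papert [17], obtained threshold degree $\Omega(N^{(k-1)/(2k-1)})$ for read-once formulas of *fixed* depth $k$. The constant depends on the depth, so this does not give the growth rate for fixed $B$.

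Our proof of Theorem 5 borrows several ideas. Tracking the degrees of numerator and denominator separately comes from [24], and averaging over a dual witness from [22]. Lemma 14 is a form of a result in [23]. Spending a few levels on error reduction appears in [6, 7]. Lemma 12 is an averaged form of the spectral bound of Aaronson et al. [1]. The additional step is Lemma 13, which crosses arbitrarily many levels at the loss of one constant factor.

UCT itself can be extremely slow in the worst case [8, 18], but those bounds concern particular algorithms. Best-move identification with noisy leaves [11, 16] deals with the cost of estimating payoffs, a difficulty that is absent here.

## 3 Examples

Table 1 evaluates our formulas for the two tree shapes used in the failure plots of [13]. The entries are computed, not measured. We have not optimized the constants in Theorem 6, and the general bound of Theorem 5 is informative only at much larger depths.

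| | $\lambda$ | $\alpha$ | $1/(1-\alpha)$ | $1/(2\alpha-1)$ | $n_0$ |
|---|---|---|---|---|---|
| $B=2,\ D=20$ | 1.686 | 0.754 | 4.06 | 1.97 | $512$ |
| $B=8,\ D=8$ | 5.076 | 0.781 | 4.57 | 1.78 | $\le512$ |

**Table 1.** Exponents of the optimal failure curve, and the first useful budget.

For $B=2$ the hard trees are easy to generate. Choose the winning move at random. Below each move, expand values two levels at a time by the rule $(a,b,1-a,1-b)$, and switch to heirs at a chosen depth. If $D=20$ and the rule is applied nine times, then every search with at most 511 episodes has failure rate exactly $1/2$. The early decline of the failure rate seen on P-games therefore depends on the structure of those games. No sampling rule can reproduce it on all trees.

The trees of [13] also allow draws. Our lower bounds hold for this larger class without change. For the upper bounds, run AB twice, counting a draw first as a loss and then as a win for the player at the root. Guess unless both runs finish. This doubles the budget and the probability in (3), and squares the probability in (4). The orders in Theorem 6(a) and (b) are unaffected.

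## 4 Conclusions

We have described the worst-case failure probability of game-tree search as a function of the number of episodes. No search can guarantee to beat a blind guess before about $B^{D/2}$ episodes. From there until $N^\alpha$ the advantage is stretched-exponentially or more strongly suppressed, at the rate given by Theorem 6(b). Beyond $N^\alpha$ the failure probability falls faster than exponentially. Alpha-beta with random move order follows this curve without knowing its budget and without using an unfinished computation.

For $B\ge3$ it remains open whether the factor $\omega$ can be replaced by a constant. By Theorem 4, a bound $\tau_k\ge cB^{k/2}$ would suffice.

## A Technical Details

We begin with the cost of finding one pivot.

**Lemma 7** *If a randomized procedure reads $t$ leaves in expectation from a block of height $h$ with a fixed label, then it reads the pivot with probability at most $2t/\lambda^h$.*

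*Proof.* Call a leaf *reached* if it is read, and an internal node reached if its heir is reached. The root is reached exactly when the pivot is read. Give a node of value $y$ the weight $u_y$, and let $\Sigma_i$ be the total weight of the reached nodes of height $i$. We show that $\mathbb E\Sigma_{i-1}\ge\lambda\,\mathbb E\Sigma_i$. This suffices, because $1\le u_y\le2$.

Fix a node $v$ of height $i\ge1$. Condition on the coins and on all heirs except that of $v$. This determines the value of $v$.

If the value is 0, the input does not depend on the heir of $v$. Some fixed number $s$ of children is reached, and $v$ is reached with probability $s/B$. The children contribute $s=\lambda u_0\,s/B$.

If the value is 1, consider the auxiliary input in which all children of $v$ have value 1. The true input differs from it only at the leaf obtained by following heirs from $v$. Let $w_1,\dots,w_s$ be the children reached on the auxiliary input, in order.

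- If the heir is $w_j$, the two runs coincide until $w_j$ is reached. Then $v$ is reached, and its children contribute at least $u_0+j-1$.
- If the heir is none of these, the two runs coincide throughout. Then $v$ is not reached, and its children contribute $s$.

So $v$ is reached with probability $s/B$, and the expected contribution of its children is at least

$$
\frac sB\left(u_0+\frac{s-1}2+B-s\right)\ge\frac sB\left(u_0+\frac{B-1}2\right)=\lambda u_1\frac sB .
$$

Summing over $v$ proves the claim. ∎

The remaining lemmas serve Theorem 5. The first turns hardness into a random input with an occasionally wrong label. Polynomials of low degree can detect neither the label nor whether it is wrong.

**Lemma 8** *Let $f$ be $(d,d',K)$-hard and put $\epsilon=1/(K+1)$. There are a random input $X$ and a random bit $Z$ such that, with $W=\mathbb I(f(X)\ne Z)$,*

$$
\mathbb E[p(X)(2Z-1)]=0\ \text{ if }\deg p<d',\qquad \mathbb E[q(X)(W-\epsilon)]=0\ \text{ if }\deg q<d .
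$$

*In particular, $Z$ is a fair bit and $\mathbb P(W=1)=\epsilon$.*

*Proof.* The assertion is that the origin lies in the convex hull of finitely many linear functionals of $(p,q)$, one for each pair $(x,z)$. If it does not, there are $p,q$ of the stated degrees such that

$$
p(x)(2z-1)+q(x)\big(\mathbb I(f(x)\ne z)-\epsilon\big)>0\quad\text{for all }x,z .
$$

The two choices of $z$ give $\epsilon q<\hat fp<(1-\epsilon)q=K\epsilon q$. Then $p$ and $\epsilon q$ satisfy (2), a contradiction. ∎

From now on $X,Z,W$ may also denote vectors of $m$ independent copies of this triple. We write $W_S=\prod_{i\in S}W_i$.

**Lemma 9** *Let $r$ be a polynomial in the coordinates of $X_1,\dots,X_m$.*

*(i) $\mathbb E[r\mid Z=z]$ is a polynomial in $z$ of degree at most $(\deg r)/d'$.*

*(ii) $\mathbb E[r\mid W=w]$ is a polynomial in $w$ of degree at most $(\deg r)/d$.*

*(iii) If $r\ge0$ and $\deg r<d'$, then $\mathbb E[rW_S\mid Z=z]\le2^{|S|}\,\mathbb E[rW_S]$ for all $z$ and $S$.*

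*Proof.* For a monomial, the conditional expectation factors over the copies. By Lemma 8, the $i$th factor can depend on $z_i$ only if the monomial contains at least $d'$ variables of $X_i$. This gives (i), and (ii) follows in the same way.

In (iii), the same factorization shows that $\mathbb E[rW_S\mid Z=z]$ depends only on $(z_i)_{i\in S}$. Its $2^{|S|}$ values are nonnegative and have average $\mathbb E[rW_S]$. ∎

Recall that $K_0=4B^2$. A few extra levels make the parameter $K$ very large.

**Lemma 10** *Let $\ell\ge2$ be even and $s=B^{\ell/2}$. If $f$ is $(d,d',K_0)$-hard, then $F_\ell\circ f$ is $(d,d',2^s-1)$-hard.*

*Proof.* Suppose that $p,q$ satisfy (2) for $F_\ell\circ f$ with $K=2^s-1$. Take $B^\ell$ copies from Lemma 8, so that $\epsilon<1/(4B^2)$. Write $\mathbb E_y$ for the expectation given that all $Z_i$ equal $y$. By Lemma 9(i), $\mathbb E_yp=\mathbb Ep$ and $\mathbb E_yq=\mathbb Eq$. Scale $p$ and $q$ so that $\mathbb Eq=1$.

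Let $A_y$ be the event $(F_\ell\circ f)(X)\ne y$. Since $\ell$ is even, the leaves of a $(1-y)$-certificate are marked $1-y$. So if all $Z_i=y$, then $A_y$ implies $W_S=1$ for some such certificate $S$. Lemma 9(ii) gives $\mathbb E[qW_S]=\epsilon^s$. By Lemma 9(iii),

$$
\mathbb E_y[q\,\mathbb I(A_y)]\le B^{2s}(2\epsilon)^s\le2^{-s}.
$$

By (2), $(2y-1)p>q-(K+1)\,q\,\mathbb I(A_y)$ everywhere. Hence $(2y-1)\,\mathbb Ep>0$ for both values of $y$, which is impossible. ∎

The next lemma limits the number of wrong labels that a denominator can produce by reweighting.

**Lemma 11** *Let $W_1,\dots,W_m$ be independent bits with mean $1/(2m+1)$. If $Q\ge0$ on $\{0,1\}^m$ has degree $k$, then*

$$
\mathbb E\Big[Q(W)\sum_iW_i\Big]\le2(k+1)\,\mathbb E\,Q(W).
$$

*Proof.* Let $\pi_t=\mathbb P(\sum_iW_i=t)$ and $\bar Q(t)=\mathbb E[Q\mid\sum_iW_i=t]$. By symmetrization [17], $\bar Q$ is a polynomial of degree at most $k$, and it is nonnegative at $0,\dots,m$. The values $t\le k$ contribute at most $k\,\mathbb EQ$ to the left side.

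For $k<t\le m$, Lagrange interpolation at $0,\dots,k$ gives

$$
\bar Q(t)\le\sum_{j=0}^k\binom tj\binom{t-j-1}{k-j}\bar Q(j)\le\sum_{j=0}^k\binom tj2^{t-j-1}\bar Q(j).
$$

Also $\pi_t\binom tj=\pi_j\binom{m-j}{t-j}(2m)^{j-t}\le\pi_j2^{j-t}/(t-j)!$. Therefore

$$
\sum_{t>k}t\,\pi_t\bar Q(t)\le\sum_{j=0}^k\pi_j\bar Q(j)\sum_{i\ge1}\frac{j+i}{2\,i!}\le\frac{k(e-1)+e}2\,\mathbb EQ\le(k+2)\,\mathbb EQ .\qquad∎
$$

Now let $h$ be even, $s=B^{h/2}$ and $m=s^2$. Let $R_y$ be the set of inputs of $F_h$ with value $y$ in which no node has two children of value 0. Each $z\in R_y$ agrees with exactly one $y$-certificate $S(z)$, which has $s$ leaves. The automorphisms of the tree preserve $R_y$ and act transitively on the leaves. Hence, for a uniform $z\in R_y$,

$$
\mathbb P(i\in S(z))=s/m=1/s\quad\text{for every leaf } i. \tag{7}
$$

**Lemma 12** *Let $g$ be a polynomial on $\{0,1\}^m$, and let $g_y$ be its average over $R_y$. Then $|g_1-g_0|\le2\,(\deg g)\,\|g\|_\infty/s$.*

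*Proof.* Let $z\in R_y$. Flipping a leaf outside $S(z)$ preserves the value of the root. Along the path to a leaf of $S(z)$, all siblings have value 1. Flipping that leaf therefore flips the whole path and produces an element of $R_{1-y}$. So the cube edges between $R_0$ and $R_1$ form an $s$-regular bipartite graph, and $|R_0|=|R_1|$.

Let $A$ be the adjacency matrix of the cube and $G$ the diagonal matrix of $g$. Let $v_y$ be the indicator of $R_y$, scaled to unit length. Then

$$
\langle v_0,(AG-GA)v_1\rangle=s(g_1-g_0).
$$

The Fourier character $\chi_S$ is an eigenvector of $A$ with eigenvalue $m-2|S|$. Multiplication by $g$ changes $|S|$ by at most $\deg g$. Consequently

$$
\varphi(\theta)=\langle v_0,e^{i\theta A/2}Ge^{-i\theta A/2}v_1\rangle
$$

is a trigonometric polynomial of degree at most $\deg g$, with $|\varphi|\le\|g\|_\infty$. Bernstein's inequality states that $\|\varphi'\|_\infty\le(\deg\varphi)\|\varphi\|_\infty$. Since $|\varphi'(0)|=s|g_1-g_0|/2$, the lemma follows. ∎

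The next lemma is the main step. A denominator can make some labels wrong, but it cannot see the labels. It therefore cannot concentrate these errors on the certificate.

**Lemma 13** *Let $h$ be even and $\sigma=B^{h/2}/(16(K_0+1))\ge1$. If $f$ is $(d,d',2B^h)$-hard, then $F_h\circ f$ is $(\min(d',\sigma d),\sigma d',K_0)$-hard.*

*Proof.* Suppose that $p,q$ contradict the conclusion. Take $m=B^h$ copies from Lemma 8, with $\epsilon=1/(2m+1)$. Since $\deg q<d'$, Lemma 9(i) lets us scale $p$ and $q$ so that $\mathbb E[q\mid Z=z]=1$ for all $z$. Then

$$
g(z)=\mathbb E[p\mid Z=z]
$$

has degree less than $\sigma$ and satisfies $\|g\|_\infty\le K_0$.

By Lemma 9(ii), $\mathbb E[q\mid W=w]$ is a nonnegative polynomial of degree less than $\sigma$. Lemma 11 gives

$$
\sum_i\mathbb E[qW_i]\le2(\sigma+1)\le4\sigma. \tag{8}
$$

Condition on $Z=z\in R_y$. Unless $W_i=1$ for some $i\in S(z)$, we have $(F_h\circ f)(X)=y$. Hence (2) implies

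$$
(2y-1)p\ge q-(K_0+1)\,q\sum_{i\in S(z)}W_i .
$$

Taking conditional expectations and using Lemma 9(iii), we obtain

$$
(2y-1)g(z)\ge1-2(K_0+1)\sum_{i\in S(z)}\mathbb E[qW_i].
$$

Average over $z\in R_y$. By (7) and (8),

$$
(2y-1)g_y\ge1-8(K_0+1)\sigma/s=1/2 .
$$

Thus $g_1-g_0\ge1$. But Lemma 12 gives $g_1-g_0\le2\sigma K_0/s<1/8$, a contradiction. ∎

One more level converts hardness into threshold degree.

**Lemma 14** *If $F_k$ is $(d,d',K)$-hard with $K\ge7$, then $\tau_{k+1}\ge d$.*

*Proof.* The function $f=F_k$ is $(d,d,7)$-hard. Take one triple from Lemma 8 with $\epsilon=1/8$, and put $\hat Z=2Z-1$. On polynomials $r$ of degree less than $d$, define

$$
M(r)=\mathbb E[r(X)],\qquad U(r)=\tfrac47\,\mathbb E[r(X)\hat f(X)].
$$

We have the pointwise identities

$$
4\,\mathbb I(\hat f=\pm1,\,W=0)=2(1-W)\pm(\hat f+\hat Z),\qquad 4\,\mathbb I(\hat f=\pm1,\,W=1)=2W\pm(\hat f-\hat Z).
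$$

Multiply them by $r(X)$ and take expectations. By Lemma 8, the right sides become $\frac74(M\pm U)(r)$ and $\frac14(M\pm7U)(r)$.

It follows that, for $t=\pm1$ and $t=\pm7$, the functional $M+tU$ is represented by a nonnegative measure $\nu_t$ supported on $\{\hat f=\operatorname{sign}t\}$. Mixtures give the same for all $1\le|t|\le7$. The masses of $\nu_{\pm7}$ are nonnegative, so $|U(1)|\le1/7$. In particular $\nu_1$ has positive mass.

On two disjoint copies of the input, consider the measures

$$
8\,\nu_1\otimes\nu_1\qquad\text{and}\qquad3\,\nu_{-1}\otimes\nu_7+3\,\nu_7\otimes\nu_{-1}+2\,\nu_{-5}\otimes\nu_{-5}.
$$

They agree on all polynomials of degree less than $d$, because each expands to $8(M\otimes M+M\otimes U+U\otimes M+U\otimes U)$. In particular they have the same positive mass.

Normalize them and use them for two children of a root. Fix the other $B-2$ subtrees to inputs of value 1. The root has value 0 under the first distribution and value 1 under the second. Hence $\tau_{k+1}\ge d$. ∎
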